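# A Second-Moment Proof of the Minimax Lower Bound for Cost-sensitive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the minimax lower bound for cost-sensitive classification in Kamalaruban's thesis *Transitions, Losses, and Re-parameterizations: Elements of Prediction Games*. The contributions are:

- A proof that computes two expectations exactly and combines them by the inequalities of Jensen and Cauchy–Schwarz. It needs no testing lemma, comparison of divergences, entropy estimate or packing, and it treats all margins together.
- A stronger conclusion. The bound holds for every sample size, and its dependence on the cost is the best possible.

## 1 Introduction

In cost-sensitive classification a false positive costs $c$ and a false negative costs $\bar c:=1-c$. Write $a:=\min(c,\bar c)$. The first major result of the thesis (Kamalaruban, 2018, Section 3.2.2; also Kamalaruban and Williamson, 2018, Theorem 4) concerns a class of VC dimension $V\ge2$, a sample of size $n\ge V$ and a margin $h\in[0,a]$. It states that the minimax regret satisfies

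$$
\underline{\mathcal R}^\star_n\;\ge\;K\,a\,\min\left\{\sqrt{\frac{aV}{n}},\ \frac{aV}{nh}\right\}
\tag{1}
$$

for an absolute constant $K>0$. The case $c=\frac12$ is due to Massart and Nédélec (2006), whose proof uses Assouad's lemma and the Hellinger distance. The thesis develops cost-weighted versions of these tools. For equal costs, Arunachalam and de Wolf (2018) simplified the classical VC lower bounds by means of mutual information.

We instead run the learner on a single distribution whose labels carry no information about the target. Its number of mistakes $N$ is then exactly binomial. One application of Cauchy–Schwarz to $2^{-N}$ transfers this to the real problem.

The ingredients have earlier sources:

- The hard distributions are the usual ones on a shattered set (Ehrenfeucht et al., 1989; Devroye and Lugosi, 1995; Massart and Nédélec, 2006), centred at $c$ as in the thesis.
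- Comparison with an instance that has no signal is familiar from bandit lower bounds (Auer et al., 2002).
- Moments of a likelihood ratio against a reference distribution underlie the Fano-type bounds of Guntuboyina (2011), Chen et al. (2016), Venkataramanan and Johnson (2018), and Esposito et al. (2023). These works are the closest to ours in method.
- Our Cauchy–Schwarz step is the order-two case of Corollary 2.4 of Atar et al. (2015). Zhang (2006) uses its Kullback–Leibler analogue for lower bounds.

Our contribution is to observe that, with this reference distribution and this test function, both factors in Cauchy–Schwarz have closed forms and the whole theorem follows. The proof invokes no result from these papers.

Section 2 fixes the setting. Section 3 proves the lower bound and compares the argument with earlier ones. Section 4 concludes, and the Appendix shows that the rate cannot be improved.

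## 2 Preliminaries and Background

**Notation.** We write $[\![A]\!]$ for the indicator of $A$, and set $\operatorname{sign}(0)=1$. We take $c\in(0,1)$, so that $a>0$. When $h=0$, a fraction with $h$ in the denominator is read as $+\infty$.

**Cost-sensitive Binary Classification.** A distribution $P$ on $\mathcal X\times\{-1,1\}$ is specified by a marginal $M$ on $\mathcal X$ and the function $\eta(x)=P[Y=1\mid X=x]$. At $x$, predicting $-1$ has expected cost $\bar c\,\eta(x)$, and predicting $1$ has expected cost $c\,(1-\eta(x))$. The difference is $\eta(x)-c$. Hence the Bayes classifier is $f_P^\star=\operatorname{sign}(\eta-c)$, and the regret (excess expected cost) of a classifier $f$ is

$$
\Delta\ell(P,f)=\mathbb E_{X\sim M}\Big[\,|\eta(X)-c|\;[\![f(X)\ne f_P^\star(X)]\!]\,\Big].
\tag{2}
$$

**VC Dimension.** A class $\mathcal F$ of measurable classifiers shatters a finite set if it realizes every labelling of that set. Its VC dimension is the largest size of a shattered set.

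**Minimax Risk.** For $h\in[0,a]$, let $\Theta_{h,\mathcal F}$ consist of the distributions with $f^\star_P\in\mathcal F$ and $|\eta(X)-c|\ge h$ almost surely. Define

$$
\underline{\mathcal R}^\star_n:=\inf_{\hat f}\ \sup_{P\in\Theta_{h,\mathcal F}}\ \mathbb E\,\Delta\ell(P,\hat f).
$$

Here $\hat f$ is the output of a possibly randomized learner given a sample $S\sim P^n$. The lower bound holds whether or not the output is required to lie in $\mathcal F$.

## 3 Hardness of the Cost-sensitive Classification Problem

### 3.1 The Minimax Lower Bound

**Theorem 1.** *Let $\mathcal F$ have finite VC dimension $V\ge 2$, and put $d:=V-1$. For every $n\ge1$ and $h\in[0,a]$,*

$$
\underline{\mathcal R}^\star_n\ \ge\ \frac r4,
\qquad\text{where}\qquad
r:=\min\left\{a,\ \sqrt{\frac{c\bar c\,d}{9n}},\ \frac{c\bar c\,d}{9nh}\right\}.
$$

*Proof.* Set

$$
s:=\min\left\{a,\sqrt{\frac{c\bar c\,d}{9n}}\right\},\qquad t:=\max\{h,s\},\qquad q:=\frac{s^2}{t^2}.
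$$

Then $0<t\le a$ and $0<q\le1$. Since $a^2/h\ge a$, we also have $qt=\min\{s,s^2/h\}=r$.

**Construction of the distributions:** Let $\mathcal F$ shatter $\{x_0,\dots,x_d\}$. Let $M$ give mass $1-q$ to $x_0$ and mass $q/d$ to each other $x_i$. For $b\in\{-1,1\}^d$, choose $f_b\in\mathcal F$ with $f_b(x_0)=1$ and $f_b(x_i)=b_i$ for $i\ge1$.

Let $P_b$ have marginal $M$ and $\eta=c+tf_b$, which takes values in $[0,1]$ because $t\le a$. Its Bayes classifier is $f_b$ and its margin is $t\ge h$, so $P_b\in\Theta_{h,\mathcal F}$. Fix a learner. By (2),

$$
\Delta\ell(P_b,\hat f)\ \ge\ \frac{qt}{d}\,N=\frac rd\,N,
\qquad\text{where}\qquad N:=\sum_{i=1}^d[\![\hat f(x_i)\ne b_i]\!].
\tag{3}
$$

Let $Q$ have marginal $M$, with $\eta(x_0)=c+t$ and $\eta(x_i)=c$ for $i\geq1$. Draw $b$ uniformly. Write $\mathbb E$ for expectation when the learner receives $S\sim P_b^n$, and $\mathbb E_0$ when it receives $S\sim Q^n$ independently of $b$.

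**Two expectations:** Under $\mathbb E_0$, the output $\hat f$ is independent of $b$. So $N$ is a sum of $d$ independent fair bits, and

$$
\mathbb E_0\,4^{-N}=(5/8)^d.
\tag{4}
$$

The distributions $P_b$ and $Q$ agree at $x_0$. For $i\ge1$, the ratio $P_b/Q$ equals $1+tb_i/c$ at $(x_i,1)$ and $1-tb_i/\bar c$ at $(x_i,-1)$. Under $Q$ this ratio therefore has mean $1$ and variance

$$
q\left(\frac{t^2}{c}+\frac{t^2}{\bar c}\right)=\frac{s^2}{c\bar c}\le\frac d{9n}.
$$

Given $b$, the likelihood ratio $L:=P_b^n(S)/Q^n(S)$ is a product of $n$ independent copies of this ratio. Using $e^{-1/9}\ge 8/9$, we get

$$
\mathbb E_0\,L^2=\left(1+\frac{s^2}{c\bar c}\right)^n\le e^{d/9}\le(9/8)^d.
\tag{5}
$$

**Applying Cauchy–Schwarz:** The law of $\hat f$ given $(b,S)$ is the same in both experiments, so $L$ is the density of the first experiment with respect to the second. By Jensen's inequality, Cauchy–Schwarz, (4) and (5),

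$$
2^{-\mathbb EN}\ \le\ \mathbb E\,2^{-N}\ =\ \mathbb E_0\big[L\,2^{-N}\big]\ \le\ \sqrt{\mathbb E_0L^2\cdot\mathbb E_04^{-N}}\ \le\ \left(\frac{45}{64}\right)^{d/2}\le\ 2^{-d/4}.
\tag{6}
$$

The last step holds because $2\cdot45^2<64^2$. Thus $\mathbb EN\ge d/4$. By (3), the expected regret averaged over $b$ is at least $r/4$, so it is at least $r/4$ for some $b$. ∎

The theorem of the thesis follows by weakening this bound. Define

$$
\varphi:=\min\left\{a,\ \sqrt{\frac{aV}n},\ \frac{aV}{nh}\right\}.
$$

**Corollary 2.** *Under the assumptions of Theorem 1, $\underline{\mathcal R}^\star_n\ge\varphi/144$. In particular, (1) holds with $K=1/144$ for all $n\ge V\ge2$ and $h\in[0,a]$.*

*Proof.* Since $c\bar c\ge a/2$ and $d\ge V/2$, we have $r\ge\varphi/36$. If $n\ge V$, the minimum $u$ on the right of (1) is at most $1$, so $\varphi=\min\{a,u\}\ge au$. ∎

When $n\ge V/a$, this improves (1) by the factor $1/a$. The order is then $\sqrt{aV/n}$ at $h=0$, in place of $a^{3/2}\sqrt{V/n}$. At $h=a$ it is $V/n$, in place of $aV/n$. Taking $c=\frac12$ gives the bound of Massart and Nédélec (2006).

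Inequality (6) also bounds the probability of small regret.

**Corollary 3.** *Under the assumptions of Theorem 1, for every learner there is a $P\in\Theta_{h,\mathcal F}$ under which $\Delta\ell(P,\hat f)>r/8$ with probability at least $1-2^{-d/8}$.*

*Proof.* Markov's inequality and (6) give $\mathbb P[N\le d/8]\le2^{d/8}\,\mathbb E\,2^{-N}\le2^{-d/8}$. The same bound holds conditionally on some value of $b$. Now apply (3). ∎

### 3.2 Comparison with Earlier Proofs

Lower bounds of this kind start from a hypercube of distributions and a bound like (3). They differ in how they show that $N$ is large, which here takes the three displays (4)–(6).

- **The thesis** proves weighted versions of Le Cam's bound and Assouad's lemma. It compares a primitive $f$-divergence with the Hellinger distance, checking the comparison by a plot. It then uses subadditivity of the squared Hellinger distance, a power-series estimate and a rounding of the learner's output, and treats two ranges of $h$. None of these steps is needed here.
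- **The standard Assouad argument**, even when streamlined, reduces each coordinate to a test between neighbouring distributions. It bounds the testing error by total variation, bounds that by a divergence which tensorizes, and estimates this divergence for one observation. Here all coordinates are handled together, and the one-observation quantity is an exact variance. This variance stays finite at $h=a$, where the Kullback–Leibler divergence between neighbours can be infinite.
- **The information-theoretic argument** of Arunachalam and de Wolf (2018) needs a lower bound on mutual information, its subadditivity over the sample, and an entropy estimate for one observation. It treats equal costs, and handles the realizable and agnostic cases separately. Inequality (6) uses no properties of entropy and covers every cost, every margin and every $d\ge1$.
- **Fano-type arguments with a reference distribution** typically pass through a packing of the cube or a small-ball probability. The identity (4) replaces that step.

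The better rate is not peculiar to our method. The factor $a$ is lost in the thesis through the weighting of Assouad's lemma, and the unweighted lemma would avoid the loss.

The cap $s\le a$ also settles a range that the thesis's construction misses. For small $h$, the thesis uses the margin $\sqrt{ad/(9n)}$. This exceeds $a$ when $n<d/(9a)$, and one of the resulting label probabilities then lies outside $[0,1]$.

## 4 Conclusion

The cost-sensitive minimax lower bound follows from the variance of a likelihood ratio and the generating function of a fair binomial. By Proposition 4 below, the resulting rate $\varphi$ is, up to a constant, the best bound that depends only on $c$, $h$, $V$ and $n$.

Particular classes can be harder. For equal costs, Massart and Nédélec (2006) show that sufficiently rich classes force an additional logarithmic factor. We have not studied how that factor depends on the cost.

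## 5 Appendix

### 5.1 Tightness of the Rate

This appendix is not used in the proof of the lower bound.

**Proposition 4.** *Let $\mathcal X$ have $V$ points and let $\mathcal F=\{-1,1\}^{\mathcal X}$. Then $\underline{\mathcal R}^\star_n\le2\varphi$ for all $n\ge1$ and $h\in[0,a]$.*

*Proof.* By (2), the constant classifiers $1$ and $-1$ have regret at most $c$ and $\bar c$ respectively, so $\underline{\mathcal R}^\star_n\le a$. If $V/n\ge a$, then $\varphi=a$ and we are done.

Suppose $V/n<a$. Then $\varphi=\min\{\sqrt{aV/n},\,aV/(nh)\}\ge V/n$. Use the learner

$$
\hat f(x):=\operatorname{sign}(W_x),\qquad W_x:=\sum_{j=1}^n[\![X_j=x]\!]\,\big([\![Y_j=1]\!]-c\big).
$$

Fix $x$, and put $m:=M(x)$ and $g:=|\eta(x)-c|$. Only points with $mg>0$ contribute to the regret, and at such points $g\ge h$. We have $\mathbb EW_x=nm(\eta(x)-c)$ and

$$
\operatorname{Var}W_x\le nm\big(\eta(x)\bar c^2+(1-\eta(x))c^2\big)=nm\big(c\bar c+(\eta(x)-c)(1-2c)\big)\le nm(a+g).
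$$

A mistake at $x$ requires $|W_x-\mathbb EW_x|\ge nmg$. By Chebyshev's inequality, this has probability at most $(a+g)/(nmg^2)$. The contribution of $x$ to the expected regret is therefore at most

$$
\min\left\{mg,\ \frac{a+g}{ng}\right\}
\le\frac1n+\min\left\{mg,\ \frac a{ng}\right\}
\le\frac1n+\min\left\{\sqrt{\frac{am}n},\ \frac a{nh}\right\}.
$$

Summing over $x$ and using $\sum_x\sqrt{M(x)}\le\sqrt V$ bounds the expected regret by $V/n+\varphi\le2\varphi$. ∎
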